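# A sharp inhomogeneity threshold for cross-validated pseudo-spectra of spatial point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-spectrum of a multivariate inhomogeneous point process is estimated by smoothing the periodogram, and leave-one-out cross-validation of the Whittle likelihood has been recommended for choosing the bandwidth. In this article, we ask how much inhomogeneity this method tolerates. The answer depends on a single index, computed from the local spectra, the taper and the frequency grid. The index has an explicit critical value, which is 9/7 for the triangular kernel in the plane. Below this value, a search over bandwidths spanning a growing number of frequencies attains the optimal rate, with a loss of efficiency that we determine exactly. Above it, an unrestricted search collapses to the order of the grid spacing and the estimator is inconsistent. The published implementation lies above the threshold. We also give a modified selector that is asymptotically optimal for every value of the index.

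## 1 Introduction

Spectral methods for spatial point patterns go back to Bartlett (1964), and their large sample theory under stationarity was developed by Yang and Guan (2026). Ding, Yang and Shin (2025; hereafter DYS25) extended these methods to the second-order intensity reweighted stationary (SOIRS) processes of Baddeley et al. (2000). They showed that the expected periodogram converges to an average of local spectra, called the pseudo-spectrum, and that kernel smoothing estimates it consistently for suitable deterministic bandwidths. For practical use, they recommended the cross-validated Whittle likelihood. They did not analyze this selector, but interpreted their simulations as evidence that it is asymptotically optimal.

Leaving out one periodogram ordinate is justified when that ordinate is nearly independent of its neighbors. Inhomogeneity, however, correlates neighboring ordinates, and the correlation persists as the window grows. It is therefore natural to ask how much inhomogeneity cross-validation can tolerate.

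We answer this question in terms of an index $V\ge1$ (Section 2). If $V$ exceeds a critical value that depends only on the kernel, the selected bandwidth covers a bounded number of ordinates and the estimation error does not tend to zero. Below the critical value, we obtain the exact limit of the ratio between the selected and the optimal bandwidth (Section 3). In Section 4, we give a selector that attains the smallest possible error asymptotically, without knowledge of $V$. In Section 5, we show that the simulation design of DYS25 is above the threshold, so the optimality suggested there fails. The collapse is visible in their own tables.

For stationary time series, the criterion is due to Beltrão and Bloomfield (1987), and Robinson (1991) proved its asymptotic optimality. See Hsieh and Hurvich (2026) for a recent local version. Martinez Herrera and Cheysson (2026) use a different, thinning-based cross-validation to tune a penalty for stationary point processes. That nonstationarity correlates Fourier coefficients is well known (Dwivedi and Subba Rao, 2011).

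The closest precedents are in regression with correlated errors. Altman (1990), Chu and Marron (1991) and Hart (1991) showed that least squares cross-validation undersmooths in that setting, and our constant $\varrho$ is the counterpart of the one found there. Kernels that vanish at the origin were proposed as a remedy by Kim et al. (2009) and De Brabanter et al. (2011), and converting a bandwidth from one kernel to another is used by Hart and Yi (1998). Our contribution is to identify the quantity that governs multivariate inhomogeneous processes and to analyze the actual matrix Whittle criterion, with an estimated intensity, down to bandwidths that span finitely many ordinates. This requires bounds on the inverse of a sum of finitely many non-Gaussian periodogram matrices. To our knowledge, no optimality theorem for a cross-validated spectral bandwidth was previously available for point processes, even stationary ones.

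The proofs are given in the Appendix.

## 2 Cross-validation for the pseudo-spectrum

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_\infty$ for the maximum norm. Let $Q=[-1/2,1/2]^d$, $D_n=AQ$ and $N=A^d$, where $A=A(n)\to\infty$. On $D_n$ we observe an $m$-variate point process $(X_1,\dots,X_m)$ whose superposition is simple. As in DYS25, its intensities are $\lambda_i(x/A)$ and its covariance intensities are
$$\lambda_i(x/A)\lambda_j(y/A)\ell_{ij}(x-y),$$
where $\lambda_i$ and $\ell_{ij}$ do not depend on $n$. Let $h\ge0$ be a taper on $Q$, normalized by $\int_Qh^2=1$. The local spectra and the pseudo-spectrum are
$$F^u_{ij}(\omega)=(2\pi)^{-d}\Big\{1_{\{i=j\}}\lambda_i(u)+\lambda_i(u)\lambda_j(u)\int\ell_{ij}(x)e^{-\mathrm ix^\top\omega}dx\Big\},\qquad F(\omega)=\int_Qh(u)^2F^u(\omega)\,du .$$

Fix $c\ge1$ and consider the grid $\omega_t=\delta t$, $t\in\mathbb Z^d$, with spacing $\delta=2\pi/(cA)$. The Fourier frequencies correspond to $c=1$. Given an intensity model $\lambda_i(\cdot;\theta)$ with true parameter $\theta_0$, the centered discrete Fourier transform (DFT) $J_t(\theta)\in\mathbb C^m$ has components
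$$J^{(i)}_t(\theta)=\frac{1}{\{(2\pi)^dN\}^{1/2}}\Big\{\sum_{x\in X_i}h(x/A)e^{-\mathrm ix^\top\omega_t}-\int_{D_n}h(x/A)\lambda_i(x/A;\theta)e^{-\mathrm ix^\top\omega_t}dx\Big\}.$$
Let $I_t(\theta)=J_t(\theta)J_t(\theta)^*$. We omit the argument when $\theta=\theta_0$, and write $\widehat I_t=I_t(\widehat\theta)$ for an estimator $\widehat\theta$.

For a kernel $K$ and a bandwidth $b$, let $\beta=b/\delta$ be the bandwidth measured in grid steps. Let $w_k\propto K(k/\beta)$ and $w_k^-\propto K(k/\beta)1_{\{k\ne0\}}$ be weights on $\mathbb Z^d$ that each sum to one. The estimator and its leave-one-out version are
$$\widehat F_b(\omega_t)=\sum_kw_k\widehat I_{t+k},\qquad \widehat G_t=\sum_kw^-_k\widehat I_{t+k}.$$
Let $W\subset\mathbb R^d$ be compact, with positive volume and a boundary of measure zero, and let $\langle\cdot\rangle$ denote the average over $T=\{t:\omega_t\in W\}$. Up to normalization, the criterion of DYS25 is
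$$L(b)=\big\langle\operatorname{tr}(\widehat I_t\widehat G_t^{-1})+\log\det\widehat G_t\big\rangle .$$
We measure accuracy by the relative integrated squared error
$$\mathrm{ISE}(b)=\big\langle\|F(\omega_t)^{-1/2}\{\widehat F_b(\omega_t)-F(\omega_t)\}F(\omega_t)^{-1/2}\|^2\big\rangle .$$
Both quantities are set to $+\infty$ when they are undefined.

Any computation of $L$ has a largest candidate bandwidth, so we fix an arbitrary $\bar b<\infty$ and search over $b\le\bar b$. We write $b_{\rm CV}$ for any minimizer of $L$ over the stated range. The results also hold for minimizers up to an error $1/N$.

### 2.2 A working example: the Poisson case

Consider a univariate Poisson process, with $h\equiv1$ and $c=1$. Then $F\equiv(2\pi)^{-d}\int\lambda$, and Campbell's formula gives
$$\mathbb E[J_{t+k}\overline{J_t}]=(2\pi)^{-d}\int_Q\lambda(u)e^{-2\pi\mathrm ik^\top u}du .$$
This covariance does not depend on the size of the window. Away from the origin, ordinates $k$ steps apart have limiting correlation $|\int\lambda e^{-2\pi\mathrm ik^\top u}du|^2/(\int\lambda)^2$. By Parseval's identity, these correlations sum to $\int\lambda^2/(\int\lambda)^2$, which exceeds one unless $\lambda$ is constant. Thus the nearest ordinates predict part of the noise in the omitted one, and cross-validation rewards a small bandwidth for doing so.

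### 2.3 The inhomogeneity index

The following definition extends this sum to the general case.

**Definition 2.1.** For $\omega\in W$ and $u\in Q$, let $\phi_\omega(u)=m^{-1}h(u)^2\operatorname{tr}\{F(\omega)^{-1}F^u(\omega)\}$. The inhomogeneity index is
$$V=\frac{c^d}{|W|}\int_W\int_Q\phi_\omega(u)^2\,du\,d\omega .$$
For a kernel $K$ with $R=\int K^2$, we set
$$\varrho=1-\frac{2K(0)(V-1)}{RV}.$$

Since $\phi_\omega$ is real and integrates to one, $V\ge c^d\ge1$. The index thus also records the effects of tapering and of oversampling the frequencies. If $2K(0)>R$, then
$$\varrho<0\quad\text{if and only if}\quad V>V_K:=\frac{2K(0)}{2K(0)-R}.$$
A kernel that is largest at the origin has $R\le K(0)$, and hence $V_K\le2$. For the planar triangular kernel $K(x)=(1-|x_1|)_+(1-|x_2|)_+$, we have $K(0)=1$, $R=4/9$ and $V_K=9/7$.

**Remark 2.1.** Take this kernel, $h\equiv1$ and $c=1$. A univariate Poisson process is above the threshold exactly when the squared coefficient of variation of $\lambda$ exceeds $2/7$. The trend $\lambda(u)\propto e^{2u_1}$ is enough, since it gives $V=\coth1\approx1.313$.

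A Cox process with the same intensity has an index at least as large. Indeed, in that case $\phi_\omega\propto\lambda+s\lambda^2$ with $s=s(\omega)\ge0$. Put $\phi=\lambda/\int\lambda$. The difference $\phi_\omega-\phi$ integrates to zero and changes sign at most once, from negative to positive, as $\lambda$ increases. Since $\phi_\omega+\phi$ increases with $\lambda$, we get $\int\phi_\omega^2\ge\int\phi^2$.

**Remark 2.2.** Only the trace enters $\phi_\omega$, so the trends of different species can offset each other. Two independent Poisson processes with intensities proportional to $e^{2u_1}$ and $e^{-2u_1}$ are each above the threshold. Jointly, they have $V=(2+\sinh2)/(4\sinh^21)\approx1.02$.

## 3 The large sample properties

### 3.1 Assumptions

Our first assumption concerns smoothness. Let $\mathcal S$ be the space of functions on $Q$ with continuous partial derivatives $\partial^\alpha$ for all $\alpha\in\{0,1\}^d$, normed by the sum of their suprema. The taper $h\equiv1$ is allowed.

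**Assumption 3.1.** We have $h,\lambda_i\in\mathcal S$, $\lambda_i>0$ and $\int(1+\|x\|^2)|\ell_{ij}(x)|dx<\infty$. The matrix $F(\omega)$ is positive definite for every $\omega$.

Next, we impose the cumulant condition of DYS25 at all orders.

**Assumption 3.2.** For every $k\ge2$, each joint cumulant intensity $\gamma_n$ of order $k$ exists and satisfies
$$\sup_n\sup_{x_1\in D_n}\int_{D_n^{k-1}}|\gamma_n(x_1,\dots,x_k)|\,dx_2\cdots dx_k<\infty .$$

The next two assumptions concern the intensity model and the kernel.

**Assumption 3.3.** We have $\lambda_i=\lambda_i(\cdot;\theta_0)$, the maps $\theta\mapsto\lambda_i(\cdot;\theta)\in\mathcal S$ are Lipschitz near $\theta_0\in\mathbb R^{d_\theta}$, and $\widehat\theta-\theta_0=O_p(N^{-1/2})$.

**Assumption 3.4.** The kernel $K$ is non-negative, even, Lipschitz on $\mathbb R^d$ and supported in $[-1,1]^d$. Moreover, $\int K=1$ and $\int xx^\top K(x)dx=\mu\,\mathrm{Id}$.

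The last assumption is used only to control $\widehat G_t^{-1}$ at very small bandwidths.

**Assumption 3.5.** There are continuous functions $\tau_i:Q\to(0,1]$ with $h(1-\tau_i)\not\equiv0$ such that, for every $n$, the process is obtained from some process $(Y_1,\dots,Y_m)$ by retaining each $y\in Y_i$ independently with probability $\tau_i(y/A)$.

This holds for every Cox process, with $\tau_i\equiv1/2$. If $h>0$ in the interior of $Q$, it also holds for the usual construction of a SOIRS process by non-constant thinning of each component of a stationary process.

### 3.2 The cross-validation criterion

Let $K_b=b^{-d}K(\cdot/b)$, let $\nabla^2$ be the Laplacian, and put
$$\mathcal B=\frac1{|W|}\int_W\|F^{-1/2}(\nabla^2F)F^{-1/2}\|^2d\omega .$$
The theorem below describes the criterion at intermediate, small and large bandwidths.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.5 hold. There is a random variable $L^\circ$, not depending on $b$, with the following properties.*

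*(i) For any $B_n\to\infty$ and $b_n\to0$, uniformly over $b\in[B_n\delta,b_n]$,*
$$2\{L(b)-L^\circ\}=\tfrac14\mu^2\mathcal B\,b^4+\varrho\,m^2RV\beta^{-d}+o_p(b^4+\beta^{-d}).$$
*If $d\le3$, then $\mathrm{ISE}(b)$ has the same expansion with $\varrho$ replaced by one.*

*(ii) There are a constant $\beta_0$ and a nonrandom function $\Psi$ such that $L(\beta\delta)-L^\circ\to\Psi(\beta)$ in probability, uniformly on bounded subsets of $[\beta_0,\infty)$. As $\beta\to\infty$, we have $2\beta^d\Psi(\beta)\to\varrho m^2RV$. Moreover, for each fixed $B$,*
$$\inf_{\beta\le B}\mathrm{ISE}(\beta\delta)\ge m^2(2B+1)^{-d}-o_p(1).$$

*(iii) For each $b_0>0$, both $L(b)-L^\circ$ and $\mathrm{ISE}(b)$ converge in probability, uniformly on $[b_0,\bar b]$, to nonrandom continuous functions. The limits are non-negative and vanish only if $K_b*F=F$ almost everywhere on $W$.*

*Proof.* See Appendix C.1. ∎

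### 3.3 The selected bandwidth

Above the threshold, cross-validation fails in every dimension.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.5 hold and $\varrho<0$. Let $b_{\rm CV}$ minimize $L$ over $(0,\bar b]$. Then there are constants $B<\infty$ and $\eta>0$ such that*
$$\mathbb P\big\{\delta<b_{\rm CV}\le B\delta\ \text{ and }\ \mathrm{ISE}(b_{\rm CV})\ge\eta\big\}\to1 .$$

*Proof.* See Appendix C.2. ∎

One might try to prevent the collapse by requiring $\beta\to\infty$, as the consistency theory of DYS25 does. To describe the outcome, we need the optimal bandwidth to tend to zero.

**Assumption 3.6.** We have $\mathcal B>0$, and there is no $b\in(0,\bar b]$ with $K_b*F=F$ almost everywhere on $W$.

This holds for every kernel if the origin is interior to $W$ and some $\ell_{ii}$ is nonzero and does not change sign. In that case, $F_{ii}$ has a strict global extremum and a nonzero Laplacian at the origin. The leading terms of the ISE are minimized at
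$$b_*=\Big(\frac{d\,m^2RV\delta^d}{\mu^2\mathcal B}\Big)^{1/(d+4)},\tag{3.1}$$
which is of order $N^{-1/(d+4)}$. The next theorem shows that the threshold is sharp.

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.6 hold and $d\le3$. Let $B_n\to\infty$ with $B_n\delta=o(b_*)$, and let $b_{\rm CV}$ minimize $L$ over $[B_n\delta,\bar b]$. The following limits hold in probability.*

*(i) If $\varrho>0$, then*
$$\frac{b_{\rm CV}}{b_*}\to\varrho^{1/(d+4)}\qquad\text{and}\qquad\frac{\mathrm{ISE}(b_{\rm CV})}{\inf_{0<b\le\bar b}\mathrm{ISE}(b)}\to\frac{d\,\varrho^{4/(d+4)}+4\,\varrho^{-d/(d+4)}}{d+4}.$$

*(ii) If $\varrho\le0$, the first ratio tends to zero and the second to infinity. If $\varrho<0$, then $b_{\rm CV}/(B_n\delta)\to1$.*

*Proof.* See Appendix C.3. ∎

Above the threshold, therefore, the method simply returns the lower end of the search range.

**Remark 3.1.** If $K(0)>0$, Theorem 3.3 shows that cross-validation is asymptotically optimal if and only if $V=1$. For $m=1$, $h\equiv1$ and $c=1$, this requires $\lambda+s\lambda^2$ to be constant on $Q$ for some real $s$, which forces the continuous function $\lambda$ to be constant. In this classical setting, the method is optimal exactly for homogeneous processes.

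**Remark 3.2.** If $B_n\ge N^\varepsilon$ for some $\varepsilon>0$, then Theorem 3.3 and Corollary 4.1 below hold without Assumption 3.5. See the end of Appendix B.

## 4 A corrected bandwidth selection method

A kernel that vanishes at the origin has $\varrho=1$ for every $V$. Furthermore, the ratio of the optimal bandwidths (3.1) for two kernels involves no unknown quantity. We can therefore cross-validate with one kernel and estimate with another.

Let $\widetilde K$ be a kernel with $\widetilde K(0)=0$ and constants $\widetilde R$ and $\widetilde\mu$. Let $\widetilde b_{\rm CV}$ minimize its criterion over $[B_n\delta,\bar b]$, for instance with $B_n=\log A$. Define
$$\widehat b=\Big(\frac{R\,\widetilde\mu^2}{\widetilde R\,\mu^2}\Big)^{1/(d+4)}\widetilde b_{\rm CV}.$$

**Corollary 4.1.** *Suppose that the assumptions of Theorem 3.3 hold for both kernels. Then, for every value of $V$, the estimator with kernel $K$ satisfies*
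$$\frac{\mathrm{ISE}(\widehat b)}{\inf_{0<b\le\bar b}\mathrm{ISE}(b)}\to1\quad\text{in probability}.$$

*Proof.* See Appendix C.3. ∎

For the planar triangular kernel, $\mu=1/6$. The kernel
$$\widetilde K(x)=9|x_1x_2|(1-|x_1|)_+(1-|x_2|)_+$$
has $\widetilde R=9/25$ and $\widetilde\mu=3/10$, which gives $\widehat b=2^{1/3}\,\widetilde b_{\rm CV}$. The correction has the same computational cost as the original method.

## 5 The empirical study revisited

The simulations of DYS25 use $d=m=2$, the triangular kernel and $c=4/3$. Hence $V\ge16/9>9/7$, whatever the process and the taper.

Their three models M1–M3 are Cox processes with smooth log-linear intensities. The latent fields have moments of all orders. Using only the parent points within distance $r$ approximates these fields, in every $L^p$, with an error that decays faster than any power of $r$. The cumulant intensities therefore decay faster than any power of the diameter of their arguments, which gives Assumption 3.2. Theorem 3.2 applies, and the cross-validated estimator is inconsistent in all three models. For the homogeneous model M1, oversampling alone is enough to cause this.

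Theorem 3.2 says that $A\,b_{\rm CV}$ stays bounded. At the optimal rate, it would grow by a factor $4^{2/3}\approx2.5$ from $A=10$ to $A=40$. The medians of $b_{\rm CV}$ in Table 1 of DYS25, multiplied by $A$, are as follows.

| Model | $A=10$ | $A=20$ | $A=40$ |
|---|---|---|---|
| M1 | 15.1 | 15.2 | 16.0 |
| M2 | 11.8 | 12.0 | 12.0 |
| M3 | 11.8 | 12.0 | 12.0 |

DYS25 observed that $b_{\rm CV}$ comes close to their reference bandwidth $A^{-1/3}$ for the largest window. This is a crossing of two curves: $12/A=A^{-1/3}$ at $A\approx42$. Their reported errors show the same pattern. For the second marginal in M2 and M3, the integrated mean squared error moves only from 0.12 to 0.11 when $A$ increases from 20 to 40.

## 6 Concluding remarks

We have shown that one index determines whether leave-one-out cross-validation of a pseudo-spectrum is optimal, inefficient by a constant factor, or inconsistent, and that a change of kernel restores optimality in all cases. The consistency results of DYS25 for deterministic bandwidths are not affected.

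Our results have some limits. When $\varrho\ge0$, we have not excluded a second minimum of $L$ at a bounded value of $\beta$, which is why Theorem 3.3 has a lower cutoff. This cutoff may grow arbitrarily slowly. We have also assumed a correctly specified intensity model, and we have not studied the corrected selector in finite samples.

## Appendix A. Bounds for the DFTs and periodograms

Throughout, $C$ denotes a positive constant that does not depend on $n$, the frequency or the bandwidth. Choose $\beta_0\ge2$ so that the sums normalizing $w_k$ and $w_k^-$ exceed $\beta^d/2$ for $\beta\ge\beta_0$. We enlarge $\beta_0$ once, in Lemma B.1. Unless stated otherwise, $\beta_0\le\beta\le2\bar b/\delta$. With $\nu=\beta^{-d}$ and $r=b^4+\nu$, we have
$$|T|\asymp N,\qquad N^{-1}\le Cb^d\nu\le C\nu,\qquad r\ge C^{-1}N^{-4/(d+4)}.\tag{A.1}$$
Let $\psi(k)=\prod_{j=1}^d(1+|k_j|)^{-1}$. For $B\ge2$,
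$$\sum_{k\in\mathbb Z^d}\psi(k)^2<\infty,\qquad\sup_s\sum_{\|k\|_\infty\le B}\psi(s+k)\le C\log^dB.\tag{A.2}$$
Lastly, let $\Gamma_k(\omega)=\int_Qh(u)^2F^u(\omega)e^{-2\pi\mathrm ik^\top u/c}du$.

**Lemma A.1.** *Under Assumptions 3.1–3.3, the following hold uniformly in $s$ and $t$.*

*(a) $\|\mathbb EJ_sJ_t^*\|\le C\psi(s-t)$, and $\mathbb EJ_{t+k}J_t^*-\Gamma_k(\omega_t)\to0$ for each fixed $k$.*

*(b) $\mathbb EI_t=F_n(\omega_t)$, where $\sup_\omega\|F_n-F\|\le C/A$ and the derivatives of $F_n$ up to order two converge uniformly to those of $F$.*

*(c) A joint cumulant of $q\ge3$ DFT components, at arbitrary frequencies, is bounded by $C_qN^{1-q/2}$.*

*(d) $\|J_t(\theta)-J_t(\theta')\|\le CN^{1/2}\|\theta-\theta'\|\psi(t)$ for $\theta,\theta'$ near $\theta_0$.*

*Proof.* Extend $f_i=h\lambda_i$ by zero outside $Q$, and put $e_k(u)=e^{-2\pi\mathrm ik^\top u/c}$. Campbell's formula gives
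$$(2\pi)^d\,\mathbb EJ_s^{(i)}\overline{J_t^{(j)}}=1_{\{i=j\}}\int_Qh^2\lambda_ie_{s-t}+\int\ell_{ij}(x)e^{-\mathrm ix^\top\omega_s}\int f_i(u+x/A)f_j(u)e_{s-t}(u)\,du\,dx .$$
In each integral over $u$, the factor multiplying $e_{s-t}$ is supported on a box, on which its mixed derivatives are uniformly bounded. Integrating by parts once in each coordinate where $s-t$ is nonzero gives the bound $C\psi(s-t)$. The same argument proves (d).

We also have $\int|f_i(u+x/A)-f_i(u)|du\le C\min(\|x\|/A,1)$. This bound and dominated convergence give (b) and the limit in (a).

Finally, a joint cumulant of $q$ linear statistics is a finite sum of integrals of products of the test functions against intensities and cumulant intensities. For bounded test functions, each integral is $O(N)$ by Assumption 3.2. This proves (c). ∎

In particular, all moments of $J_t$ are uniformly bounded. We call $I_t^{(i,j)}-\mathbb EI_t^{(i,j)}$ a *raw entry*. A *smoothed entry* is a variable
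$$\xi_t=\sum_k\alpha_k\big(I^{(i,j)}_{t+k}-\mathbb EI^{(i,j)}_{t+k}\big),\qquad|\alpha_k|\le C\nu1_{\{\|k\|_\infty\le\beta\}},$$
with nonrandom coefficients. Both classes are closed under complex conjugation.

**Lemma A.2.** *Suppose that Assumptions 3.1–3.3 hold. A smoothed entry satisfies, for every $p\ge1$,*
$$\|\xi_t\|_{L^p}\le C_p(\nu^{2/5}+N^{-1/3}).\tag{A.3}$$
*Let $\xi_t^1,\xi_t^2,\xi_t^3$ be entries, at most one of them raw, and let $|g_t|\le1$ be nonrandom. Then*
$$|\mathbb E\xi^1_t\xi^2_t|\le C\nu,\qquad|\mathbb E\xi^1_t\xi^2_t\xi^3_t|\le C(\nu^{8/5}+N^{-1}),\tag{A.4}$$
$$\operatorname{var}\langle g_t\xi^1_t\cdots\xi^q_t\rangle\le C\,\frac{\log^{2d}N}{N}\times\begin{cases}1,&q=1,\\ \nu,&q=2,3.\end{cases}\tag{A.5}$$

*Proof.* Since $I_s^{(i,j)}=J_s^{(i)}J_{-s}^{(j)}$, we represent each entry by a row of two cells. A joint cumulant of entries is a sum of products of DFT cumulants over the indecomposable partitions of the cells (Brillinger, 1981, Theorem 2.3.2). A joint moment is the corresponding sum over all partitions in which no block equals a row. Singleton blocks contribute zero.

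Regard a block of size two as an edge between two rows. If these rows have frequency indices $s$ and $s'$, the edge contributes at most $C\psi(s\pm s')$. Each row has degree at most two, so the graph consists of cycles and some number $P$ of paths, counting an isolated row as a path. The remaining $2P$ cells lie in at most $\lfloor2P/3\rfloor$ blocks of size at least three. Hence $P\ne1$, and by Lemma A.1(c) these blocks together contribute at most $CN^{-\lceil P/3\rceil}$.

Put $\chi=\nu\log^d\beta\le C\nu^{4/5}$. By (A.2), summing an edge factor against the weights of a smoothed endpoint gives at most $C\chi$.

For a cumulant of $q\ge2$ smoothed entries, indecomposability leaves two possibilities. A single cycle contributes at most $C\chi^{q-1}$. A union of $P$ paths contributes at most $C\chi^{q-P}N^{-P/3}$. Both are bounded by $C(\chi^{1/2}+N^{-1/3})^q$, and the moment-cumulant formula gives (A.3).

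For two rows, a cycle contributes $\psi(s\pm s')^2$, whose weighted sum is at most $C\nu$. For three rows, a cycle contributes at most $C\chi^2$. The other terms are $O(N^{-1})$. This proves (A.4).

For (A.5), there are $q$ rows attached to $t$ and $q$ rows attached to $t'$, and we average over $t,t'\in T$. Only partitions with a block meeting both groups remain. Call an edge *crossing* if it joins the groups. Averaging a crossing edge over $t$ gives at most $CN^{-1}\log^dN$. Every edge is crossing or has a smoothed endpoint, so any one edge yields a factor $C\nu\log^dN$. We distinguish three cases.

- If $P\ge4$, the contribution is at most $CN^{-2}\le CN^{-1}\nu$.
- If $P\in\{2,3\}$, we have a factor $CN^{-1}$. For $q\ge2$, there are also $2q-P\ge1$ edges, which give the additional factor.
- If $P=0$, there is a crossing edge, which settles $q=1$. For $q\ge2$, choose a crossing edge that misses some smoothed row. Sum one edge at that row against its weights, and then average the crossing edge over $t$. This gives $CN^{-1}\nu\log^{2d}N$.

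The last choice could fail only if $q=2$, two rows are raw, and every crossing edge joins the two smoothed rows. But the number of crossing edges is even. The smoothed rows would thus form a cycle, and the raw rows would be joined to each other by crossing edges, a contradiction. ∎

To obtain uniformity in the bandwidth, we divide its range into *dyadic intervals* $\beta\in[B,2B]$. There are $O(\log N)$ of them. For a random Lipschitz function $\zeta$,
$$\Big\|\sup_{[B,2B]}|\zeta|\Big\|_{L^p}\le\|\zeta(B)\|_{L^p}+\int_B^{2B}\|\zeta'(\beta)\|_{L^p}\,d\beta.\tag{A.6}$$
By Assumption 3.4, for almost every $\beta$,
$$|w_k|+\beta|\partial_\beta w_k|\le C\nu1_{\{\|k\|_\infty\le\beta\}},\tag{A.7}$$
and the same holds for $w_k^-$. Applying $\beta\partial_\beta$ to an entry smoothed with these weights therefore gives another smoothed entry. In particular, (A.3) also bounds its supremum over a dyadic interval.

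## Appendix B. Bounds for the inverse and the feasible criterion

Fix $z>0$. Let $\Theta_n=\{\theta:\|\theta-\theta_0\|\le zN^{-1/2}\}$ and $G_t(\theta)=\sum_kw_k^-I_{t+k}(\theta)$.

**Lemma B.1.** *Suppose that Assumptions 3.1–3.5 hold. There are a choice of $\beta_0$, independent of $z$, and events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ such that, for all $t\in T$ and $\beta_0\le B\le\bar b/\delta$,*
$$\mathbb E\Big[1_{\mathcal E_n}\sup_{\theta\in\Theta_n}\ \sup_{\beta\in[B,2B]}\|G_t(\theta)^{-1}\|^4\Big]\le C .$$

*Proof.* Let $q=4m+d_\theta+9$ and $e=(1,0,\dots,0)^\top$. Define
$$\mathcal J_s(\theta)=\big(J_{s+e}(\theta),\dots,J_{s+qe}(\theta)\big)\in\mathbb C^{m\times q},\qquad\sigma_s=\min_{\theta\in\Theta_n}\min_{\|v\|=1}\|v^*\mathcal J_s(\theta)\| .$$

We first bound the probability that $v^*\mathcal J_s(\theta)$ is small for fixed $s$, $\theta$ and a unit vector $v$. Consider the Hermitian forms on $\mathbb C^q$
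$$\mathcal H_i(a)=\frac1{(2\pi)^dN}\sum_{y\in Y_i}\{\tau_i(1-\tau_i)h^2\}(y/A)\,\Big|\sum_{j=1}^qa_je^{-\mathrm ij\delta y_1}\Big|^2 .$$
The process $Y_i$ has intensity $(\lambda_i/\tau_i)(y/A)$ and the same pair correlation as $X_i$. Hence the coefficients of $\mathcal H_i$ have variance $O(N^{-1})$, and
$$\mathbb E\mathcal H_i(a)=(2\pi)^{-d}\int_Q(1-\tau_i)h^2\lambda_i\,\Big|\sum_ja_je^{-2\pi\mathrm iju_1/c}\Big|^2du .$$
This form is positive definite, because a nonzero trigonometric polynomial in one variable has isolated zeros. Thus, for some $\kappa>0$, the event $\mathcal Y_n$ that $\mathcal H_i(a)\ge2\kappa\|a\|^2$ for all $i$ and $a$ has probability tending to one. It does not depend on $s$.

Condition on a realization of $(Y_1,\dots,Y_m)$ in $\mathcal Y_n$. Up to an additive constant, $\operatorname{Re}\{v^*\mathcal J_s(\theta)a\}$ equals $\sum_y\epsilon_y\operatorname{Re}\zeta_y(a)$. Here, the $\epsilon_y$ are the independent retention indicators and, for $y\in Y_i$,
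$$\zeta_y(a)=\{(2\pi)^dN\}^{-1/2}\,\overline{v_i}\,h(y/A)e^{-\mathrm iy^\top\omega_s}\sum_ja_je^{-\mathrm ij\delta y_1}.$$
Its conditional variance $\mathcal Q(a)$ is a real quadratic form on $\mathbb C^q\cong\mathbb R^{2q}$, and
$$\mathcal Q(a)+\mathcal Q(\mathrm ia)=\sum_i|v_i|^2\mathcal H_i(a)\ge2\kappa\|a\|^2 .$$
The span of the eigenvectors of $\mathcal Q$ with eigenvalues below $\kappa$ therefore meets its multiple by $\mathrm i$ only at zero, so its real dimension is at most $q$. Consequently, $\mathcal Q(a)\ge\kappa\|a\|^2$ on a real subspace $\mathcal V$ of dimension $q$.

A Bernoulli variable with mean $\tau$ satisfies $|\mathbb Ee^{\mathrm i\epsilon x}|\le e^{-\tau(1-\tau)x^2/4}$ for $|x|\le1$. Since $|\zeta_y(a)|\le CN^{-1/2}\|a\|$, we obtain
$$\big|\mathbb E\big[e^{\mathrm i\operatorname{Re}\{v^*\mathcal J_s(\theta)a\}}\mid Y\big]\big|\le e^{-\kappa\|a\|^2/4},\qquad a\in\mathcal V,\quad\|a\|\le N^{1/2}/C .$$
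Esseen's inequality (Tao and Vu, 2006, Lemma 7.17) states that a finitely valued random vector $\Xi$ in $\mathbb R^q$ satisfies
$$\sup_x\mathbb P(\|\Xi-x\|\le\varepsilon)\le C_q\,\varepsilon^q\int_{\|a\|\le1/\varepsilon}|\mathbb Ee^{\mathrm ia^\top\Xi}|\,da .$$
Apply it to the vector representing the linear form $a\mapsto\operatorname{Re}\{v^*\mathcal J_s(\theta)a\}$ on $\mathcal V$, whose norm is at most $\|v^*\mathcal J_s(\theta)\|$. After adjusting the constant, we get
$$\mathbb P\big(\|v^*\mathcal J_s(\theta)\|\le\varepsilon,\ \mathcal Y_n\big)\le C\varepsilon^q,\qquad\varepsilon\ge N^{-1/2}.$$

Next, we use a standard net argument. For $\varepsilon\in[N^{-1/2},1]$, take an $\varepsilon^2$-net of the unit sphere of $\mathbb C^m$ and an $\varepsilon N^{-1/2}$-net of $\Theta_n$. Their product can be chosen to have at most $C\varepsilon^{-4m-d_\theta}$ elements. By Lemma A.1, $\sup_\theta\|\mathcal J_s(\theta)\|\le1/\varepsilon$ outside an event of probability $C\varepsilon^9$. When this bound holds and $\sigma_s\le\varepsilon$, Lemma A.1(d) shows that $\|v^*\mathcal J_s(\theta)\|\le C\varepsilon$ at some point of the net. By the choice of $q$,
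$$\mathbb P(\sigma_s\le\varepsilon,\ \mathcal Y_n)\le C\varepsilon^9 .$$
Let $\mathcal E_n$ be the part of $\mathcal Y_n$ on which $\sigma_s>N^{-1/2}$ for all the $O(N)$ indices $s$ within maximum distance $2\bar b/\delta+q$ of $T$. Then $\mathbb P(\mathcal E_n)\to1$, and $\mathbb E[1_{\mathcal E_n}\sigma_s^{-8}]\le C$ for these indices.

Finally, $K$ is bounded away from zero on some cube $\mathcal C$ that does not contain the origin. If $\beta_0$ is large enough, the set $\mathcal K$ of all $k$ with $k+e,\dots,k+qe\in\beta\mathcal C$ has at least $\beta^d/C$ elements. Each ordinate occurs in at most $q$ of the corresponding matrices $\mathcal J_{t+k}$. The smallest eigenvalue of $G_t(\theta)$ is thus at least $C^{-1}|\mathcal K|^{-1}\sum_{k\in\mathcal K}\sigma_{t+k}^2$. By Jensen's inequality, for $\beta\in[B,2B]$,
$$\|G_t(\theta)^{-1}\|\le CB^{-d}\sum_{\|k\|_\infty\le2B+q}\sigma_{t+k}^{-2}.$$
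Minkowski's inequality completes the proof. ∎

We can now remove the effect of estimating the intensity.

**Lemma B.2.** *Under Assumptions 3.1–3.5, replacing $\widehat\theta$ by $\theta_0$ changes $L(b)$ by $O_p(N^{-1}\log^{d+1}N)$, uniformly on $[\beta_0\delta,\bar b]$. The same holds for $\mathrm{ISE}(b)$, uniformly over all $b\le\bar b$ at which it is defined.*

*Proof.* By Assumption 3.3, it suffices to take the supremum over $\theta\in\Theta_n$ for each fixed $z$. The resolvent identity and the concavity of $\log\det$ bound the change in the $t$th summand of $L$ by
$$C(1+\|I_t\|)\big(1+\|G_t^{-1}\|+\|G_t(\theta)^{-1}\|\big)^2\big(\|I_t(\theta)-I_t\|+\|G_t(\theta)-G_t\|\big).$$
By Lemma A.1, $\sup_\theta\|I_s(\theta)-I_s\|$ has $L^p$ norm at most $C_p\psi(s)$. Hence, on $[B,2B]$,
$$\Big\|\sup_{\theta,\beta}\|G_t(\theta)-G_t\|\Big\|_{L^p}\le C_pB^{-d}\sum_{\|k\|_\infty\le2B}\psi(t+k).\tag{B.1}$$
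Apply Hölder's inequality and Lemma B.1, and average over $t$ using (A.2). The expected supremum of the change on $\mathcal E_n$ is at most $CN^{-1}\log^dN$. Summing over dyadic intervals proves the first assertion. For the ISE, the argument is the same without inverses. The range $\beta\le\beta_0$ is treated as one further interval, on which the weights are bounded and have bounded support. ∎

These two lemmas are the only way in which Assumption 3.5 enters the proofs, and the statements about the ISE do not need it. For $\beta\ge N^\varepsilon$, the bounds (A.3), (A.6) and (B.1) with large $p$, together with a union bound, give $\max_t\sup_{\theta,\beta}\|G_t(\theta)-\mathbb EG_t\|=o_p(1)$. Since $\mathbb EG_t$ is uniformly positive definite for large $n$, the conclusion of Lemma B.1 holds in this range without Assumption 3.5. This justifies Remark 3.2.

## Appendix C. Proof of the main results

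### C.1 Proof of Theorem 3.1

By Lemma B.2 and (A.1), we may take $\widehat\theta=\theta_0$. Write $\bar F_t=\mathbb EI_t$ and define
$$L^\circ=\big\langle\operatorname{tr}(I_t\bar F_t^{-1})+\log\det\bar F_t\big\rangle .$$
Let $U_t$, $S_t$ and $M_t$ be the matrices $I_t-\bar F_t$, $G_t-\mathbb EG_t$ and $\mathbb EG_t-\bar F_t$, each multiplied on both sides by $\bar F_t^{-1/2}$. Put $H_t=S_t+M_t$.

**Proof of (i).** The weights and their derivatives are even in $k$. Taylor's theorem, Lemma A.1(b) and (A.7) therefore give $\|M_t\|+\beta\|\partial_\beta M_t\|\le Cb^2$ and, uniformly over the stated range,
$$\langle\operatorname{tr}M_t^2\rangle=\{\tfrac14\mu^2\mathcal B+o(1)\}b^4.\tag{C.1}$$
We use the identities
$$(1+x)^{-1}=1-x+x^2-\frac{x^3}{1+x},\qquad\log(1+x)=x-\frac{x^2}2+\int_0^x\frac{y^2}{1+y}\,dy$$
for the Hermitian matrix $H_t$. On $\mathcal E_n$, they yield $L(b)-L^\circ=\Pi(\beta)+\langle\mathcal R_t\rangle$, where
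$$\Pi(\beta)=\big\langle-\operatorname{tr}U_tH_t+\tfrac12\operatorname{tr}H_t^2+\operatorname{tr}U_tH_t^2\big\rangle,\qquad|\mathcal R_t|\le C(1+\|U_t\|)\|H_t\|^3(1+\|G_t^{-1}\|).$$

We first bound the remainder. Consider a dyadic interval, with $b$, $\nu$ and $r$ evaluated at its left end. By Lemma B.1, (A.3), (A.6) and Hölder's inequality,
$$\mathbb E\big[1_{\mathcal E_n}\sup|\langle\mathcal R_t\rangle|\big]\le C(b^2+\nu^{2/5}+N^{-1/3})^3\le Cr\,(b^2+\nu^{1/5}+b^d).$$
Divide by $r$ and sum over the dyadic intervals. The sum is $O(b_n^2+B_n^{-d/5}+b_n^d)$, so the remainder is uniformly $o_p(r)$.

Next, we bound the fluctuation of $\Pi$. Both $\Pi-\mathbb E\Pi$ and $\beta\partial_\beta(\Pi-\mathbb E\Pi)$ are finite sums of centered averages of the form in (A.5). Terms with one entry have coefficients $O(b^2)$, and the others have bounded coefficients. Hence (A.6) bounds the expected supremum of $|\Pi-\mathbb E\Pi|$ on a dyadic interval by $C(r/N)^{1/2}\log^dN$. By (A.1),
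$$\sup\frac{|\Pi-\mathbb E\Pi|}{r}=O_p\big(N^{-d/(2d+8)}\log^{d+1}N\big)=o_p(1).$$

It remains to compute the mean. By (A.4) and (A.1),
$$2\,\mathbb E\Pi=\big\langle\operatorname{tr}M_t^2+\mathbb E\operatorname{tr}S_t^2-2\,\mathbb E\operatorname{tr}U_tS_t\big\rangle+o(\nu).\tag{C.2}$$
The fourth-order moment-cumulant formula and Lemma A.1 give
$$\begin{aligned}&\mathbb E\operatorname{tr}\big\{\bar F_t^{-1}(I_{t+k}-\bar F_{t+k})\bar F_t^{-1}(I_{t+l}-\bar F_{t+l})\big\}\\&\qquad=\big|\operatorname{tr}\big(\bar F_t^{-1}\,\mathbb EJ_{t+k}J_{t+l}^*\big)\big|^2+O\big(\psi(2t+k+l)^2+N^{-1}\big).\end{aligned}\tag{C.3}$$
The error averages over $t$ to $O(N^{-1})=o(\nu)$. The leading term is at most $C\psi(k-l)^2$. For fixed $j=k-l$, its average converges to $m^2v_j$, uniformly in $\|l\|_\infty\le b_n/\delta$, where
$$v_j=\frac1{|W|}\int_W\Big|\int_Q\phi_\omega(u)e^{-2\pi\mathrm ij^\top u/c}du\Big|^2d\omega .$$
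We have $v_0=1$, and Parseval's identity on the torus of side $c$ gives $\sum_jv_j=V$.

Furthermore, $w_j^-/\nu\to K(0)$ for fixed $j\ne0$, and $\nu^{-1}\sum_kw_k^-w_{k+j}^-\to R$ for every fixed $j$. Both expressions are bounded uniformly in $j$. Dominated convergence gives
$$\langle\mathbb E\operatorname{tr}U_tS_t\rangle=m^2K(0)(V-1)\nu+o(\nu),\qquad\langle\mathbb E\operatorname{tr}S_t^2\rangle=m^2RV\nu+o(\nu).$$
Substituting these and (C.1) into (C.2) proves the expansion of $L$.

For the ISE, use $w_k$ in place of $w_k^-$. The same calculation gives
$$\langle\operatorname{tr}H_t^2\rangle=\tfrac14\mu^2\mathcal Bb^4+m^2RV\nu+o_p(r).$$
By Lemma A.1(b), $\mathrm{ISE}^{1/2}=\{1+o(1)\}\langle\operatorname{tr}H_t^2\rangle^{1/2}+O(A^{-1})$. For $d\le3$, (A.1) gives $A^{-2}=o(r)$, which completes the proof of (i).

**Proof of (ii).** Fix $B\ge\beta_0$. Let $\omega$ be uniform on $W$. Given $\omega$, let $(Z_k)$ be a centered circular complex Gaussian field with $\mathbb EZ_kZ_l^*=\Gamma_{k-l}(\omega)$.

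Suppose that $\omega_t\to\omega_1$ and $\omega_{t'}\to\omega_2$, with $\omega_1$, $\omega_2$ and $\omega_1\pm\omega_2$ all nonzero. By Lemma A.1 and the method of cumulants, the arrays $(J_{t+k})_{\|k\|_\infty\le B}$ and $(J_{t'+k})_{\|k\|_\infty\le B}$ converge jointly to independent Gaussian arrays of this form. The excluded pairs of frequencies have measure zero. Computing the mean and variance, we conclude that
$$\big\langle f\big(\omega_t,(J_{t+k})_k\big)\big\rangle\to\mathbb Ef\big(\omega,(Z_k)_k\big)\quad\text{in probability}\tag{C.4}$$
for every bounded continuous $f$.

By Lemma B.1 and the portmanteau theorem, $G=\sum_kw_k^-Z_kZ_k^*$ is almost surely invertible and $\mathbb E\|G^{-1}\|^4<\infty$. The summands of $L$ are bounded in $L^2$ on $\mathcal E_n$. Truncation thus extends (C.4) to them and gives, for each $\beta\in[\beta_0,B]$,
$$L(\beta\delta)-L^\circ\to\Psi(\beta):=\mathbb E\big[Z_0^*G^{-1}Z_0+\log\det G-\log\det F(\omega)\big]-m .$$
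The derivative of the $t$th summand with respect to $\beta$ is bounded by
$$C(1+\|I_t\|)(1+\|G_t^{-1}\|)^2\sum_{\|k\|_\infty\le B}\|I_{t+k}\| .$$
By Lemma B.1, the Lipschitz constant of $\beta\mapsto L(\beta\delta)$ on $[\beta_0,B]$ is therefore $O_p(1)$. Hence $\Psi$ is Lipschitz there and the convergence is uniform.

Now take any sequence $\beta_j\to\infty$. Let $B_n$ run through it so slowly that $B_n^d\{L(B_n\delta)-L^\circ-\Psi(B_n)\}\to0$ in probability and $(B_n\delta)^4B_n^d\to0$. Part (i) then gives $2\beta_j^d\Psi(\beta_j)\to\varrho m^2RV$.

Lastly, for $\beta\le B$, the ISE is a quadratic form in finitely many weights $w_k$. By (C.4), uniform integrability and the computation (C.3), its coefficients converge in probability to $m^2v_{k-l}\ge0$. Uniformly in $\beta\le B$, it follows that
$$\mathrm{ISE}(\beta\delta)\ge m^2\sum_kw_k^2-o_p(1).$$
At most $(2\beta+1)^d$ weights are nonzero, so the Cauchy–Schwarz inequality gives the stated bound.

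**Proof of (iii).** On $[b_0,\bar b]$ we have $\nu\le C/N$. Thus (A.3) and (A.6) give $\mathbb E\max_t\sup_b\|S_t\|^4\le CN^{-1/3}$. Also, $\mathbb EG_t-(K_b*F)(\omega_t)\to0$ uniformly. Since $\langle\|I_t\|\rangle=O_p(1)$, we may replace $G_t$ by $(K_b*F)(\omega_t)$ in $L$.

By (A.5) with $q=1$ and equicontinuity in $b$, we may then replace $I_t$ by $\bar F_t$. The uniform limit of $L(b)-L^\circ$ is
$$\frac1{|W|}\int_W\Big[\operatorname{tr}\{F(K_b*F)^{-1}\}-m-\log\det\{F(K_b*F)^{-1}\}\Big]d\omega .$$
The integrand is non-negative and vanishes only where $K_b*F=F$. In the same way, the ISE converges uniformly to $|W|^{-1}\int_W\|F^{-1/2}(K_b*F-F)F^{-1/2}\|^2d\omega$. ∎

### C.2 Proof of Theorem 3.2

By Theorem 3.1(ii), $\Psi(\beta)$ is negative for large $\beta$ and tends to zero. Choose $\beta_1\ge\beta_0$ with $\Psi(\beta_1)=-3\gamma<0$, and then $B>\beta_1$ with $\Psi\ge-\gamma$ on $[B,\infty)$.

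Choose $B_n\to\infty$ and $b_n\to0$ so slowly that the convergence in parts (ii) and (iii) remains uniform for $b\in[\beta_0\delta,B_n\delta]$ and $b\in[b_n,\bar b]$, respectively. Between these ranges, part (i) gives $L-L^\circ=o_p(1)$ uniformly. Therefore,
$$\inf_{B\delta\le b\le\bar b}\{L(b)-L^\circ\}\ge-\gamma-o_p(1),\qquad L(\beta_1\delta)-L^\circ=-3\gamma+o_p(1).$$
Hence $b_{\rm CV}\le B\delta$ with probability tending to one. For $\beta\le1$, we have $K(k/\beta)=0$ for all $k\ne0$, so $L=\infty$ and $b_{\rm CV}>\delta$. The last assertion of Theorem 3.1(ii) gives the result with $\eta=m^2(2B+1)^{-d}/2$. ∎

### C.3 Proof of Theorem 3.3 and Corollary 4.1

By Theorem 3.1(iii) and Assumption 3.6, we can choose $b_n\to0$ with $b_n/b_*\to\infty$ so slowly that, with probability tending to one, both $L-L^\circ$ and the ISE exceed $1/\log N$ on $[b_n,\bar b]$. By part (ii), the same bound holds for the ISE on $(0,B_n'\delta]$ if $B_n'\le B_n$ tends to infinity slowly enough. At $b_*$, both quantities are $O_p(N^{-4/(d+4)})$. Both minimizations are therefore confined to the range of part (i).

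Write $b=yb_*$ and $a_n=\mu^2\mathcal Bb_*^4/(4d)$. By (3.1) and Theorem 3.1(i), uniformly in this range,
$$\begin{aligned}2\{L(b)-L^\circ\}/a_n&=\{d+o_p(1)\}y^4+\{4\varrho+o_p(1)\}y^{-d},\\ \mathrm{ISE}(b)/a_n&=\{1+o_p(1)\}(dy^4+4y^{-d}).\end{aligned}\tag{C.5}$$
The second line gives $\inf_b\mathrm{ISE}(b)/a_n\to d+4$. We now locate the minimizer of the first line.

If $\varrho>0$, the function $dy^4+4\varrho y^{-d}$ tends to infinity at both ends and has the unique minimizer $\varrho^{1/(d+4)}$. Hence $b_{\rm CV}/b_*$ converges to this value.

If $\varrho=0$, fix $\varepsilon>0$. The infimum over $y\ge\varepsilon$ is at least $d\varepsilon^4-o_p(1)$, whereas the value at $\varepsilon/2$ tends to $d\varepsilon^4/16$. Hence $b_{\rm CV}/b_*\to0$.

If $\varrho<0$, let $y_n=B_n\delta/b_*\to0$. The value at $y_n$ is $\{4\varrho+o_p(1)\}y_n^{-d}$, whereas the infimum over $y\ge(1+\varepsilon)y_n$ is at least $\{4\varrho(1+\varepsilon)^{-d}-o_p(1)\}y_n^{-d}$. Hence $b_{\rm CV}/(B_n\delta)\to1$.

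In each case, the second line of (C.5) gives the stated limit of the ISE ratio. This proves Theorem 3.3.

Finally, Theorem 3.3(i) applies to $\widetilde K$ with $\varrho=1$. By (3.1) and the definition of $\widehat b$, we obtain $\widehat b/b_*\to1$ in probability. The second line of (C.5) then proves Corollary 4.1. ∎
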